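# Fitting Cascade Models without Timestamps Is a Concave Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The independent cascade model is a standard description of how an infection or an idea spreads through a network. Often, though, the data record only who started each cascade and who was eventually reached. The likelihood of such a record is #P-hard to evaluate, and the known distribution-free learning guarantees come without an efficient algorithm. We close this gap for undirected networks, and more generally for chain graphs, by (i) proving that the likelihood is log-concave in the edge rates, a property that characterizes chain graphs once background infection is allowed, (ii) giving a polynomial-time proper learner for all edge probabilities and all seed distributions, with nearly optimal worst-case sample size, and (iii) showing that final sets determine the law of the unobserved history, including the infection times, whenever the rates are finite. The same algorithm learns this law in polynomial time when weighted degrees are logarithmic.

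## 1 Introduction

Predicting how far a contagion will spread requires a model of its transmission, and that model usually has to be learned from past outbreaks. The course of an outbreak, however, is rarely recorded. In epidemiology, a serological survey shows who was infected during a season but not in what order. In marketing, a firm may know who received a promotion and who later owned the product, with nothing in between.

We study this problem in the independent cascade model (Kempe et al., 2003). Each observation consists of a seed set and the final infected set. The seed sets come from an unknown distribution that the learner does not control. They may be arbitrarily correlated, or the same every time.

When timestamps are available, the log-likelihood is a sum of simple concave terms (Myers and Leskovec, 2010; Netrapalli and Sanghavi, 2012). Without them, Narasimhan et al. (2015) proved that polynomially many samples suffice under every seed distribution, but their polynomial-time algorithm for this model needs timestamps. He et al. (2016) gave an improper learner whose running time depends on a quantity that can be exponential in the size of the network. Efficient timestamp-free methods are known for trees and some sparse graphs, with seeds that are chosen by the learner or drawn in a prescribed way (Amin et al., 2014; Supeesun and Fakcharoenphol, 2017; Hoffmann and Caramanis, 2019). This leaves open whether distribution-free learning from final sets can be done efficiently, even on undirected networks. Appendix A gives a fuller comparison.

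We answer this question positively for every undirected network, and for directed acyclic arrangements of undirected blocks. The reason is that the likelihood remains log-concave after summing over all hidden histories. Our contributions are: (i) a curvature inequality for network reliability, which yields this log-concavity, together with a converse; (ii) a polynomial-time algorithm that maximizes the likelihood globally on arbitrary feasible data, and learns an $m$-edge model to squared error $\varepsilon$ from $\tilde O(m/\varepsilon)$ samples; and (iii) a proof that a model fitting the final sets must also fit the missing timestamps.

Section 2 sets up the model and states the structural results. Section 3 gives the algorithm and its guarantees, and Section 4 discusses their scope. Proofs are collected in Appendix B and lower bounds in Appendix C.

## 2 Cascades and Their Final Sets

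Let $G=(V,E)$ be a mixed graph with $n$ vertices and $m\ge1$ edges. An undirected edge, or *line*, transmits in both directions. A directed edge, or *arc*, transmits in one. For each ordered pair $(u,v)$, at most one edge transmits from $u$ to $v$. A *route* is a path whose edges all transmit in the direction of travel.

Each edge has a *rate* $\theta_e\in[0,\infty]$ and a probability $p_e=1-e^{-\theta_e}$. Rates may be zero, so $G$ only lists candidate edges. An undirected network of unknown structure is covered by taking $G$ complete.

For a vector $x$ indexed by edges, $x(U\to W)$ is the sum of $x_e$ over edges transmitting from $U$ to $W$. We abbreviate $x(\{u\}\to\{v\})$ to $x_{uv}$. The *width* of $\theta$ is the largest total rate of the edges incident to one vertex. We write $\mathrm{TV}$ for total variation distance.

### 2.1 Concave Likelihoods

**Definition 1.** Make each edge $e$ *live* independently with probability $p_e$. Given seeds $S\subseteq V$, the *infection time* of a vertex is the length of a shortest live route to it from $S$. The *final set* $A$ consists of the vertices with finite infection time. Its law is $P_\theta(\cdot\mid S)$.

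This is the usual independent cascade process. One coin per line is enough, because that process tries a line in at most one direction.

**Definition 2.** $G$ is a *chain graph* if there is no arc $u\to v$ with a route from $v$ to $u$.

Call the connected components of the lines *blocks*. Then $G$ is a chain graph exactly when the blocks can be ordered so that every arc points to a later block (Lauritzen, 1996). Undirected graphs and DAGs are the two extreme cases.

For an undirected multigraph $H$, the *reliability* $R_H(\theta)$ is the probability that the live edges connect all its vertices. Given $S\subseteq A$, define a multigraph $H_{S,A}$ on $A\setminus S$ together with one new vertex, the *root*:

- each line with both ends in $A\setminus S$ is kept;
- each other edge transmitting from $A$ to a vertex $v\in A\setminus S$ becomes an edge between the root and $v$, with the same rate.

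Call $(S,A)$ *feasible* if $S\subseteq A$ and $H_{S,A}$ is connected.

**Lemma 3.** If $G$ is a chain graph and $S\subseteq A$, then
$$P_\theta(A\mid S)=e^{-\theta(A\to V\setminus A)}\,R_{H_{S,A}}(\theta).\tag{1}$$

Reliability is #P-hard to compute (Provan and Ball, 1983). Its shape is nevertheless simple. Below, $x(\partial U)$ is the sum of $x_e$ over edges with exactly one end in $U$.

**Theorem 4 (Curvature).** Let $H$ be a connected loopless multigraph with a root, let all rates be positive and finite, and let $\delta\in\mathbb R^{E(H)}$. Then
$$-\frac{d^2}{dt^2}\log R_H(\theta+t\delta)\Big|_{t=0}\ \ge\ \sum_U\frac{R_{H[U]}(\theta)\,R_{H-U}(\theta)\,e^{-\theta(\partial U)}}{R_H(\theta)}\cdot\frac{\delta(\partial U)^2}{\theta(\partial U)},$$
where $U$ ranges over the nonempty vertex sets that omit the root. In particular, $R_H$ is log-concave.

The proof replaces each edge by a Poisson number of parallel copies. The multisets of edges that connect $H$ satisfy an exchange property, which lets us apply a theorem of Brändén and Huh (2020).

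For the converse, let $G^+$ be $G$ with a new vertex $o$ and an arc from $o$ to every other vertex. Seeding $o$ models background infection.

**Theorem 5.** If $G$ is a chain graph, then $\theta\mapsto P_\theta(A\mid S)$ is log-concave on $[0,\infty)^E$ for all $S$ and $A$. The same property holds for $G^+$ if and only if $G$ is a chain graph.

**Example 6.** Take an undirected triangle with one seed and edge probabilities $p_1,p_2,p_3$. All three vertices are infected with probability
$$p_1p_2+p_1p_3+p_2p_3-2p_1p_2p_3.$$
Three transmission trees compete to explain this observation, as in a mixture model. Even so, the logarithm of this expression is concave in the rates.

### 2.2 Hidden Histories

The right side of Theorem 4 is a lower bound on the information that a final set carries. It is large enough to recover what happened during the cascade.

**Definition 7.** The *history* of a cascade consists of the set of vertices infected at time one and the set of live edges with both ends in $A\setminus S$. Its law is $Q_\theta(\cdot\mid S)$.

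The history determines all infection times. It also determines who transmitted to whom, with the seeds treated as a single source.

**Theorem 8.** Let $G$ be a chain graph, and let $\theta,\theta'$ have width at most $\lambda$, where $1\le\lambda<\infty$. For every seed set $S$,
$$\mathrm{TV}\big(Q_\theta(\cdot\mid S),Q_{\theta'}(\cdot\mid S)\big)\le10\,n^2\lambda^2e^{\lambda/2}\;\mathrm{TV}\big(P_\theta(\cdot\mid S),P_{\theta'}(\cdot\mid S)\big)^{1/4}.$$

Thus two finite-rate models with the same final-set law have the same law of timestamps, even for a single seed set. This can fail outside chain graphs.

**Example 9.** Take a seed $s$ and arcs $s\to a$, $s\to b$, $a\to b$, $b\to a$ with probabilities $1/2,\,1/3,\,1/2,\,0$. The infected non-seeds are $\emptyset,\{a\},\{b\},\{a,b\}$ with probabilities $1/3,\,1/6,\,1/6,\,1/3$. Exchanging $a$ and $b$ preserves this law. It changes the probability that $a$ is infected at time one from $1/2$ to $1/3$.

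## 3 Learning from Final Sets

From now on, $G$ is a given chain graph. We maximize the likelihood without evaluating it, using the following result.

> **Connected-subgraph sampling** (Guo and Jerrum, 2019). For a connected undirected graph $H$, one can sample the live edges exactly, conditioned on their connecting $H$, in expected time polynomial in the size of $H$ and in $1/\min_e p_e$.

This extends to multigraphs. Merge each bundle of parallel edges by adding its rates, sample, and then draw the members of each live bundle conditioned on at least one being live.

For an even integer $K$, *rounding* a rate vector means moving each $p_e$ toward $1/2$ until it lies in $\{1/K,\dots,(K-1)/K\}$.

**Algorithm 1: Likelihood ascent from final sets**

*Input:* draws from a distribution $\mathcal D$ on feasible pairs, parameters $\gamma,\eta\in(0,1)$, and a width bound $\lambda\in[1,\infty]$.

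1. Set $K=2\lceil8m/\gamma\rceil$ and $T=\lceil64m^2K^4\gamma^{-2}\log(2/\eta)\rceil$.
2. Let $\Theta$ be the polytope of rate vectors with all $p_e\in[1/K,1-1/K]$ and width at most $\lambda+1/2$. Start at the point $\theta_1$ with all $p_e=1/K$.
3. For $t=1,\dots,T$:
   - Draw $(S,A)\sim\mathcal D$.
   - At rates $\theta_t$, sample live-edge indicators $X_e$ on $H_{S,A}$, conditioned on connectivity.
   - Set $g_{t,e}=X_e/p_e-1$ on the edges of $H_{S,A}$, set $g_{t,e}=-1$ on the edges transmitting from $A$ to $V\setminus A$, and set $g_{t,e}=0$ elsewhere.
   - Let $\theta_{t+1}$ be the Euclidean projection of $\theta_t+g_t/\sqrt T$ onto $\Theta$.
4. Return the rounding $\hat\theta$ of $T^{-1}\sum_{t=1}^T\theta_t$.

The choice $\lambda=\infty$ places no restriction on the network, and projection is then coordinatewise clipping. Otherwise projection is a convex quadratic program. Inverse-polynomial numerical accuracy suffices throughout, and we suppress it.

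The first guarantee does not assume that the data come from the model. Write $L(\theta)=\mathbb E_{\mathcal D}\log P_\theta(A\mid S)$.

**Theorem 10.** For every $\mathcal D$, Algorithm 1 runs in expected time $\mathrm{poly}(n,1/\gamma,\log(1/\eta))$, and its output has width at most $\lambda+1$. With probability at least $1-\eta$,
$$L(\hat\theta)\ge L(\theta)-\gamma\qquad\text{for all }\theta\in[0,\infty]^E\text{ of width at most }\lambda.$$

Now suppose the observations are independent, with $S\sim\mu$ and $A\sim P_{\theta^*}(\cdot\mid S)$. Define the squared Hellinger error
$$h^2(\theta,\theta^*)=\mathbb E_{S\sim\mu}\Big[1-\sum_A\sqrt{P_\theta(A\mid S)\,P_{\theta^*}(A\mid S)}\Big]$$
and the *influence function* $F^\theta_v(S)=P_\theta(v\in A\mid S)$.

**Theorem 11.** Let $\mu$ be any seed distribution, let $\theta^*$ have width at most $\lambda\in[1,\infty]$, and let $\varepsilon,\eta\in(0,1/2)$. Run Algorithm 1, with parameters $\varepsilon$ and $\eta/2$, on the empirical distribution of
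$$N=O\!\left(\frac{m\log(m/\varepsilon)+\log(1/\eta)}{\varepsilon}\right)$$
observations. With probability at least $1-\eta$,
$$h^2(\hat\theta,\theta^*)\le\varepsilon\qquad\text{and}\qquad\mathbb E_{S\sim\mu}\max_v\big(F_v^{\hat\theta}(S)-F_v^{\theta^*}(S)\big)^2\le2\varepsilon.$$

The last quantity bounds the excess squared loss studied by Narasimhan et al. (2015) and He et al. (2016). Taking $\lambda=\infty$, influence functions on chain graphs are therefore properly PAC learnable from final sets in polynomial time. No condition is needed on degrees, cycles, edge probabilities or seeds.

A finite width bound also gives the histories. For an edge transmitting from $u$ to $v$, define its *exposure* $\kappa_{uv}$ as the probability that $u,v\notin S$ and some live route from $S$ reaches $u$ while avoiding $v$.

**Corollary 12.** Let $\mu$ be arbitrary and let $\theta^*$ have width at most a known $\lambda\in[1,\infty)$. With sample size and expected time $\mathrm{poly}(n,e^\lambda,1/\varepsilon,\log(1/\eta))$, Algorithm 1 achieves
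$$\mathbb E_{S\sim\mu}\mathrm{TV}\big(Q_{\hat\theta}(\cdot\mid S),Q_{\theta^*}(\cdot\mid S)\big)\le\varepsilon$$
with probability at least $1-\eta$. On the same event, $\kappa^*_{uv}\,|\hat p_{uv}-p^*_{uv}|\le2\varepsilon$ for every edge transmitting from $u$ to $v$, where $\kappa^*$ is the true exposure.

Appendix C shows that the Hellinger rate in Theorem 11 is optimal up to a logarithm in the worst case, and that Corollary 12 needs exponential dependence on $\lambda$.

## 4 Discussion and Limitations

On a chain graph, deleting the timestamps makes the likelihood hard to evaluate exactly but leaves it easy to maximize. The resulting estimator is proper and distribution-free, and it remains competitive in log loss when the model is misspecified.

The main restriction is structural. Transmission within a block must be symmetric. If arcs are present, the learner must be given a chain graph that contains the network, for example through an ordered partition of the vertices. Theorem 5 shows that concavity fails beyond this class, and we make no algorithmic claim for general directed networks. We also require the final set to be observed without error. Finally, the exponents in the running time and in Corollary 12 are large, and we have not tested the algorithm empirically.

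# Supplementary Material

## A Additional Related Work

### A.1 Learning Cascade Models

| Reference | Timestamps | Seeds | Networks | Polynomial-time guarantee |
|---|---|---|---|---|
| Narasimhan et al. (2015) | Yes | Arbitrary | Directed | Yes |
| Chen et al. (2021) | Yes | Independent | Directed | Yes |
| Narasimhan et al. (2015); He et al. (2016) | No | Arbitrary | Directed | No |
| Amin et al. (2014) | No | Chosen or independent | Trees, cycles | Yes |
| Supeesun and Fakcharoenphol (2017) | No | Chosen | Bounded degree, or large girth with low path growth | Yes |
| Hoffmann and Caramanis (2019) | No or noisy | One random seed | Trees, bounded degree | Yes |
| This paper | No | Arbitrary | All undirected and chain graphs | Yes |

The closest guarantee is the third row. It uses $\tilde O(n^3m/\varepsilon^2)$ samples for edge probabilities bounded away from zero and one (He et al., 2016, Theorem 1, extending Narasimhan et al.). Our smaller sample bound follows from the standard Hellinger analysis of maximum likelihood (van de Geer, 2000). The new content of Theorem 11 is that it is attained in polynomial time.

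Imputing a hidden random graph is an established way to fit final-outcome data in epidemiology (Demiris and O'Neill, 2005). Message passing has also been used for partially observed cascades (Wilinski and Lokhov, 2021). These methods do not come with polynomial-time guarantees on general networks.

### A.2 Log-Concave Polynomials

Theorem 4 rests on Brändén and Huh (2020). Padding with a dummy element to obtain a homogeneous polynomial is a device from the proofs of Mason's conjecture in that paper and in Anari et al. (2018). Inequality (4) below is a multiset form of the spectral gap bound of Anari et al. (2019), which uses the local-to-global method of Kaufman and Oppenheim (2018). To our knowledge, the curvature bound in the rates and its consequences for cascades are new.

## B Proofs for Sections 2 and 3

### Proof of Lemma 3

The final set equals $A$ exactly when two events occur. First, no edge transmitting from $A$ to $V\setminus A$ is live. Second, every vertex of $A$ is reached from $S$ by a live route inside $A$. These events involve disjoint edges, and the first has probability $e^{-\theta(A\to V\setminus A)}$. It remains to show that the second holds if and only if the live edges connect $H_{S,A}$.

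Take a live route inside $A$ from $S$ to $v\in A\setminus S$. Consider its last edge that is an arc or starts at a seed. In $H_{S,A}$ this is an edge at the root, and the rest of the route consists of retained lines. So $v$ is connected to the root.

Conversely, a live path in $H_{S,A}$ from the root to $v$ consists of one root edge followed by lines in the block of $v$. In $G$, the root edge starts at a seed or at a vertex of $A$ in an earlier block. Induction along the block order shows that $v$ is reached. ∎

### Proof of Theorem 4

A nonempty set $J\subseteq\mathbb N^d$ of vectors with a common coordinate sum is *M-convex* if the following holds. Whenever $\alpha,\beta\in J$ and $\alpha_i>\beta_i$, there is an $i'$ with $\alpha_{i'}<\beta_{i'}$ and $\alpha-\mathbf e_i+\mathbf e_{i'}\in J$. We use this result:

> (Brändén and Huh, 2020, Theorems 2.30 and 3.10.) If $J$ is M-convex, then $f_J(w)=\sum_{\alpha\in J}w^\alpha/\alpha!$ is log-concave on the positive orthant.

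**Step 1: Poisson counts.** Let $\mathcal C$ be the set of $z\in\mathbb N^{E(H)}$ whose support connects $H$. Writing $|\cdot|$ for the coordinate sum,
$$R_H(\theta)=e^{-|\theta|}\sum_{z\in\mathcal C}\theta^z/z!.$$
Let $Z$ be a vector of independent Poisson variables with means $\theta_e$, conditioned on lying in $\mathcal C$. Put $\varphi(e)=\delta_e/\theta_e$. Differentiating twice gives
$$-\frac{d^2}{dt^2}\log R_H(\theta+t\delta)\Big|_{t=0}=\mathbb E\sum_e\varphi(e)^2Z_e-\mathrm{Var}\Big(\sum_e\varphi(e)Z_e\Big).\tag{2}$$

Fix an integer $M>|V(H)|$. Add a dummy symbol $*$ with $\varphi(*)=0$, and use weights $w_e=\theta_e$ and $w_*=M$. Draw $\xi_1,\dots,\xi_M$ independently in proportion to $w$, and condition on the drawn edges connecting $H$.

The resulting edge counts $Z^M$ equal $z\in\mathcal C$ with probability proportional to
$$\frac{M(M-1)\cdots(M-|z|+1)}{M^{|z|}}\cdot\frac{\theta^z}{z!}.$$
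The first factor lies in $[0,1]$ and tends to one. By dominated convergence, expectations of polynomially bounded functions of $Z^M$ converge to those of $Z$.

**Step 2: Negative correlation.** Condition on $\xi_1,\dots,\xi_{M-j}$, where $j\ge2$, and let $F$ be the set of edges among them. The remaining draws are exchangeable. Their count vector has law proportional to $w^\alpha/\alpha!$ on
$$J=\{\alpha:\ |\alpha|=j,\ \text{the edges in }F\cup\operatorname{supp}\alpha\text{ connect }H\}.$$

This set is M-convex. Let $\alpha,\beta\in J$ with $\alpha_i>\beta_i$. If removing one copy of $i$ preserves connectivity, any $i'$ with $\alpha_{i'}<\beta_{i'}$ works. Otherwise $\alpha_i=1$, $\beta_i=0$, $i\notin F$, and $i$ is the only edge of $F\cup\operatorname{supp}\alpha$ across some cut. Then $\beta$ contains an edge $i'\ne i$ across that cut. It has $\alpha_{i'}=0$, and adding it restores connectivity.

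Write $f=f_J$. For two distinct remaining draws $\xi,\xi'$,
$$\Pr(\xi=a)=\frac{w_a\partial_af}{jf},\qquad\Pr(\xi=a,\xi'=b)=\frac{w_aw_b\,\partial_a\partial_bf}{j(j-1)f}.$$
Suppose $\mathbb E\psi(\xi)=0$. Then the first derivative of $f$ in the direction $(w_a\psi(a))_a$ vanishes. By log-concavity, the second derivative in that direction is nonpositive. Hence
$$\mathbb E[\psi(\xi)\psi(\xi')]\le0.\tag{3}$$

**Step 3: A variance bound.** Let $W=\sum_{i=1}^M\varphi(\xi_i)$. Under the conditioning of Step 2, take $\psi(a)=\mathbb E[W\mid\xi=a]-\mathbb EW$. Exchangeability, Cauchy–Schwarz and (3) give
$$j\,\mathbb E\psi(\xi)^2=\mathrm{Cov}\Big(W,\sum_{i>M-j}\psi(\xi_i)\Big)\le\sqrt{\mathrm{Var}(W)\cdot j\,\mathbb E\psi(\xi)^2}.$$
So $\mathbb E\psi(\xi)^2\le\mathrm{Var}(W)/j$. Revealing one more draw therefore retains, in expectation, at least a fraction $1-1/j$ of the conditional variance.

Multiplying over $j=M,\dots,2$ gives $\mathbb E\,\mathrm{Var}(W\mid\xi_1,\dots,\xi_{M-1})\ge\mathrm{Var}(W)/M$. Let $\xi_{-i}$ denote all draws except the $i$th. By exchangeability,
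$$\mathrm{Var}(W)\le\sum_i\mathbb E\,\mathrm{Var}\big(\varphi(\xi_i)\mid\xi_{-i}\big)=\mathbb E\sum_i\varphi(\xi_i)^2-\sum_i\mathbb E\Big[\big(\mathbb E[\varphi(\xi_i)\mid\xi_{-i}]\big)^2\Big].\tag{4}$$

**Step 4: Bridges.** If the edges in $\xi_{-i}$ do not connect $H$, they leave exactly two components. Let $U$ be the one without the root. Given $\xi_{-i}$, the draw $\xi_i$ is distributed on $\partial U$ in proportion to $\theta$. The conditional mean of $\varphi(\xi_i)$ is then $\delta(\partial U)/\theta(\partial U)$.

Such indices $i$ correspond bijectively to the sets $U$ with $Z^M(\partial U)=1$. Discarding the other squares in (4),
$$\mathbb E\sum_e\varphi(e)^2Z^M_e-\mathrm{Var}(W)\ge\sum_U\Pr\big(Z^M(\partial U)=1\big)\frac{\delta(\partial U)^2}{\theta(\partial U)^2}.$$
Let $M\to\infty$ and use (2). The claim follows because
$$\Pr\big(Z(\partial U)=1\big)=\frac{\theta(\partial U)\,e^{-\theta(\partial U)}\,R_{H[U]}(\theta)\,R_{H-U}(\theta)}{R_H(\theta)}.\qquad∎$$

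### Proof of Theorem 5

Let $G$ be a chain graph. Infeasible pairs have likelihood zero. For feasible pairs, Lemma 3 and Theorem 4 give log-concavity at positive rates, and continuity extends it to zero rates. The same applies to $G^+$, which is also a chain graph.

Conversely, suppose $G$ has an arc $u\to v$ and a route from $v$ to $u$. Give the edges of that route rate one. Give the arcs $o\to v$, $o\to u$ and $u\to v$ rates $\epsilon x$, $\epsilon y$ and $z$, and give all other edges rate zero. Let $S=\{o\}$, and let $A$ consist of $o$ and the vertices of the route. As $\epsilon\to0$,
$$P_\theta(A\mid S)/\epsilon\ \longrightarrow\ g(x,y,z)=ax+b(z)y.$$
Here $a$ and $b(z)$ are the probabilities that $v$ and $u$, respectively, reach all vertices of the route. The number $a$ is positive and does not depend on $z$.

If the last edge of the route is dead and its other edges are live, then $u$ reaches all these vertices exactly when $u\to v$ is live. Hence $b'(z)>0$.

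If the likelihood were log-concave, its rescaled limit $g$ would be too. At any positive point, the second derivative of $g$ in the direction $(c,d,1)$ is $2d\,b'(z)+y\,b''(z)$. Choose $d$ to make this positive, and then choose $c$ to make the first derivative zero. In that direction $\log g$ has positive second derivative, a contradiction. ∎

### Proof of Theorem 8

Fix $S$, which we may assume nonempty. Delete the edges on which both rate vectors vanish. Put $\delta=\theta'-\theta$ and $\theta_t=\theta+t\delta$. Write $P_t,Q_t$ for the laws at $\theta_t$, and set $\tau=\mathrm{TV}(P_0,P_1)$.

Fix $t\in(0,1)$ and put $r=\min(t,1-t)$. The vector $\theta_t$ is positive, has width at most $\lambda$, and satisfies $|\delta_e|\le\theta_{t,e}/r$. All probabilities below are taken at $\theta_t$.

For feasible $A$, let $s(A)=\frac d{dt}\log P_t(A)$. Differentiating $\sum_AP_t(A)=1$ gives
$$\mathbb Es=0,\qquad I:=\mathbb Es^2=-\mathbb E\,\frac{d^2}{dt^2}\log P_t(A).$$
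We bound $I$ above using $\tau$, and then bound the speed of $Q_t$ using $I$.

**Step 1: An upper bound on $I$.** Let $H=H_{S,A}$. Call an edge *pivotal* if the other edges are such that its state decides whether $H$ is connected. Since $xe^{-x}\le1-e^{-x}$,
$$0\le\theta_{t,e}\,\partial_e\log R_H=\frac{\theta_{t,e}\,e^{-\theta_{t,e}}\Pr(e\text{ pivotal})}{R_H}\le\Pr(e\text{ is a live bridge}\mid\text{connected}).$$
There are at most $n-1$ bridges. Each of $\theta,\theta'$ has total rate at most $n\lambda/2$. By (1), $|s|\le n\lambda/2+(n-1)/r$, so
$$1+|s|\le B:=2n\lambda/r.$$

Suppose $t\le1/2$, and write $s_-=\max(-s,0)$. Theorem 5 gives two pointwise bounds:
$$P_t\ge\min(P_0,P_1),\qquad P_1\le P_t\,e^{(1-t)s}.$$
The first implies $\mathrm{TV}(P_t,P_1)\le\tau$. The second, together with $1-e^{-x}\ge x/(1+x)$, implies
$$\mathrm{TV}(P_t,P_1)\ge\mathbb E\big[1-e^{-s_-/2}\big]\ge\frac{\mathbb Es_-}{2B}.$$
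Therefore $I\le B\,\mathbb E|s|=2B\,\mathbb Es_-\le4B^2\tau$. For $t>1/2$, exchange the endpoints. In both cases,
$$\sqrt I\le4n\lambda\sqrt\tau/r.\tag{5}$$

**Step 2: A lower bound on $I$.** For $v\notin S$, let $A^{-v}$ be the final set in $G-v$, and put
$$D_v=\mathbb E\big[\delta(A^{-v}\to v)^2\big].$$

Apply Theorem 4 to $H_{S,A}$, keeping only the terms $U=\{v\}$, and write $A'=A\setminus\{v\}$. The edges at $v$ in $H_{S,A}$ are those transmitting from $A'$ to $v$. Also, $H_{S,A}-v$ contains $H_{S,A'}$ as a spanning subgraph, so its reliability is at least as large. By (1), the term for $v$, multiplied by $P_t(A)$, is at least
$$P_t(A')\,e^{-\theta_t(v\to V\setminus A')}\,\frac{\delta(A'\to v)^2}{\theta_t(A'\to v)}.$$

Now $P_t(A')=\Pr(A^{-v}=A')\,e^{-\theta_t(A'\to v)}$. The two exponents involve disjoint sets of edges at $v$, so their rates sum to at most $\lambda$. The denominator is also at most $\lambda$.

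Every feasible $A'\not\ni v$ with an edge transmitting to $v$ arises in this way. The other feasible sets have $\delta(A'\to v)=0$. Summing gives
$$I\ge\frac{e^{-\lambda}}{\lambda}\sum_{v\notin S}D_v.\tag{6}$$

**Step 3: Individual edges.** For distinct $u,v\notin S$, let $\pi_{uv}=\Pr(u\in A^{-v})$. Condition on the final set $C$ in $G-u-v$, and put $x=\theta_t(C\to u)$. Then $u\in A^{-v}$ with probability $1-e^{-x}$.

The event $A^{-v}=C$ has conditional probability $e^{-x}\ge e^{-\lambda}$. The event $A^{-v}=C\cup\{u\}$ has conditional probability at least $e^{-\lambda}(1-e^{-x})$. On these two events, the values of $\delta(A^{-v}\to v)$ differ by $\delta_{uv}$. Using $a^2+(a+d)^2\ge d^2/2$ and averaging over $C$, we get $D_v\ge e^{-\lambda}\pi_{uv}\delta_{uv}^2/2$. Since $\pi_{uv}\le1$,
$$\pi_{uv}|\delta_{uv}|\le\sqrt{2e^\lambda D_v}.\tag{7}$$
Moreover, $\mathbb E\,\delta(A^{-v}\to v)=\delta(S\to v)+\sum_u\pi_{uv}\delta_{uv}$, where $u$ ranges over the non-seeds other than $v$. Hence
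$$|\delta(S\to v)|\le\sqrt{D_v}+\sum_u\pi_{uv}|\delta_{uv}|.\tag{8}$$

**Step 4: The speed of $Q_t$.** The history is a function of independent bits of two kinds. For each $v\notin S$, one bit says whether some edge from $S$ to $v$ is live, and has rate $\theta_t(S\to v)$. For each edge with both ends outside $S$, one bit says whether it is live.

For any set $\mathcal F$ of histories, differentiate $Q_t(\mathcal F)$ one bit at a time. Each bit contributes at most the absolute derivative of its rate, times the probability that flipping it changes the history. In particular,
$$\Big|\frac d{dt}Q_t(\mathcal F)\Big|\le\|\delta\|_1\le n\lambda.\tag{9}$$

Flipping a line $uv$ can change the history only if one of its ends is infected without it. The end infected first is reached without passing through the other, so $u\in A^{-v}$ or $v\in A^{-u}$.

Flipping an arc $u\to v$ can change the history only if $u$ is infected. In a chain graph, no route to $u$ passes through $v$, so $u\in A^{-v}$.

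Combining these observations with (7) and (8), and then with Cauchy–Schwarz, (6) and (5),
$$\begin{aligned}\Big|\frac d{dt}Q_t(\mathcal F)\Big|&\le\sum_{v\notin S}\Big(|\delta(S\to v)|+\sum_u\pi_{uv}|\delta_{uv}|\Big)\le3n\,e^{\lambda/2}\sum_{v\notin S}\sqrt{D_v}\\&\le3n^{3/2}\lambda^{1/2}e^\lambda\sqrt I\le12\,n^{5/2}\lambda^{3/2}e^\lambda\sqrt\tau/r.\end{aligned}$$
The geometric mean of this bound and (9) is at most $\sqrt{12}\,n^2\lambda^2e^{\lambda/2}\tau^{1/4}r^{-1/2}$. Integrate over $t$, using $\int_0^1r^{-1/2}\,dt=\sqrt8$ and $\sqrt{96}<10$. ∎

### Proof of Theorem 10

**Rounding.** Rounding moves $p_e$ toward $1/2$ by at most $1/K$. So each of $p_e$ and $1-p_e$ retains at least a fraction $1-2/K\ge e^{-4/K}$ of its value. Every edge configuration, and hence every final set, retains at least a fraction $e^{-4m/K}\ge e^{-\gamma/4}$ of its probability.

Thus rounding lowers $L$ by at most $\gamma/4$ and raises the width by at most $1/4$. This proves the width claim. It also shows that a maximizer $\theta^\circ$ of $L$ on $\Theta$ satisfies $L(\theta^\circ)\ge L(\theta)-\gamma/4$ for every $\theta$ of width at most $\lambda$.

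**Optimization.** The log-probability of an edge configuration has derivative $X_e/p_e-1$ with respect to $\theta_e$. Therefore
$$\partial_e\log R_H=\mathbb E[X_e/p_e-1\mid\text{connected}].$$
By (1), the conditional mean of $g_t$ given the past is $\nabla L(\theta_t)$. Both $\|g_t\|_2$ and the diameter of $\Theta$ are at most $K\sqrt m$.

We follow Zinkevich (2003). Projection does not increase the distance to $\theta^\circ$, so
$$\|\theta_{t+1}-\theta^\circ\|^2\le\|\theta_t-\theta^\circ\|^2-\frac2{\sqrt T}\langle g_t,\theta^\circ-\theta_t\rangle+\frac{mK^2}T.$$
Summing gives $\sum_t\langle g_t,\theta^\circ-\theta_t\rangle\le mK^2\sqrt T$.

The terms $\langle\nabla L(\theta_t)-g_t,\theta^\circ-\theta_t\rangle$ are martingale differences bounded by $2mK^2$. By Azuma's inequality, their sum is at most $mK^2\sqrt{8T\log(1/\eta)}$ with probability at least $1-\eta$. On this event, the concavity of $L$ from Theorem 5 gives
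$$L(\theta^\circ)-L\Big(\frac1T\sum_t\theta_t\Big)\le\frac{mK^2\big(1+\sqrt{8\log(1/\eta)}\big)}{\sqrt T}\le\frac\gamma2.$$
The final rounding loses at most another $\gamma/4$.

**Running time.** There are polynomially many iterations, and every call to the sampler has all $p_e\ge1/K$. ∎

### Proof of Theorem 11

For a fixed $\theta$ and one observation,
$$\mathbb E\sqrt{\frac{P_\theta(A\mid S)}{P_{\theta^*}(A\mid S)}}=1-h^2(\theta,\theta^*)\le e^{-h^2(\theta,\theta^*)}.$$
There are fewer than $K^m$ rounded vectors. By Markov's inequality and a union bound, with probability at least $1-\eta/2$ all of them satisfy
$$\frac12\sum_{i=1}^N\log\frac{P_\theta(A_i\mid S_i)}{P_{\theta^*}(A_i\mid S_i)}\le-Nh^2(\theta,\theta^*)+m\log K+\log\frac2\eta.$$
By Theorem 10, with probability at least $1-\eta/2$ the left side at $\hat\theta$ is at least $-N\varepsilon/2$. So $h^2(\hat\theta,\theta^*)\le\varepsilon$ once $N\ge2\big(m\log K+\log(2/\eta)\big)/\varepsilon$.

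For each $S$, every difference $|F_v^{\hat\theta}(S)-F_v^{\theta^*}(S)|$ is at most the total variation distance between the two final-set laws. The second claim follows from $\mathrm{TV}(P,P')^2\le2\big(1-\sum\sqrt{PP'}\big)$. ∎

### Proof of Corollary 12

Apply Theorem 11 with accuracy $\varepsilon_0$. Both $\hat\theta$ and $\theta^*$ have width at most $\lambda+1$. By Theorem 8 and Jensen's inequality, the expected distance between the history laws is at most
$$10\,n^2(\lambda+1)^2e^{(\lambda+1)/2}(2\varepsilon_0)^{1/8}.$$
This is at most $\varepsilon$ for a choice with $1/\varepsilon_0=\mathrm{poly}(n,e^\lambda,1/\varepsilon)$.

The event defining $\kappa_{uv}$ is determined by $S$ and the history. So is its intersection with the event that the edge from $u$ to $v$ is live. That intersection has probability $\kappa_{uv}p_{uv}$, because exposure does not depend on the edges at $v$. Each of these two probabilities differs by at most $\varepsilon$ between the models. Hence
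$$\kappa^*_{uv}|\hat p_{uv}-p^*_{uv}|\le|\hat\kappa_{uv}\hat p_{uv}-\kappa^*_{uv}p^*_{uv}|+|\hat\kappa_{uv}-\kappa^*_{uv}|\le2\varepsilon.\qquad∎$$

## C Additional Lower Bounds

**Proposition 13.** Consider learners that succeed with probability at least $2/3$ for every admissible $\theta^*$.

1. For $m=k^2$ with $k\ge4$, and $\varepsilon\le1/130$, there are a chain graph with $m$ edges and a seed distribution for which achieving $h^2\le\varepsilon$ requires $\Omega(m/\varepsilon)$ observations, even with timestamps.
2. On three vertices with width at most $\lambda$, where $\lambda\ge1$, learning the history law to total variation distance $1/4$ requires at least $e^{\lambda-1}/3$ final sets.

*Proof.* (1) Take all arcs from $k$ sources to $k$ targets, and seed one uniformly random source. Timestamps then add no information. Let $p_e=(1+\sigma_e\rho)/2$, where $\sigma\in\{\pm1\}^m$ and $k\rho^2=65\varepsilon\le1/2$.

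The Gilbert–Varshamov bound gives at least $e^{m/8}$ sign vectors with pairwise Hamming distance at least $m/4$. If two of them differ on $d_u$ arcs out of source $u$, their models satisfy
$$h^2=\frac1k\sum_u\Big(1-(1-\rho^2)^{d_u/2}\Big)\ge\frac1k\sum_u\frac{\rho^2d_u}4\ge\frac{k\rho^2}{16}>4\varepsilon.$$
Since $h$ obeys the triangle inequality, a successful learner identifies $\sigma$. The Kullback–Leibler divergence between any two of these models is at most $k\rho\log\frac{1+\rho}{1-\rho}\le260\varepsilon$ per observation. Fano's inequality gives $260\varepsilon N+\log2\ge m/12$, which proves the claim.

(2) Seed a vertex $s$, and join $a$ to $b$ by a line of rate $\lambda-1$. In one model add the line $sa$ with rate one, and in the other add $sb$ instead. The history laws are at distance $1-e^{-1}>1/2$, so a successful learner distinguishes the two models. Their final sets can be coupled to agree whenever $ab$ is live. The laws of $N$ final sets are therefore within $Ne^{1-\lambda}$ in total variation, and this quantity must be at least $1/3$. ∎
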